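# Can Efficient Algorithms Beat Invariance? The Approximation Threshold of Causal Minimax Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Invariant predictors are minimax optimal under mechanism shifts when the causal graph is favorable. In other graphs they are not, and recent methods search for better predictors by optimizing the worst-case risk. We determine what such a search can guarantee. For every finite label set and every loss $\ell$ in a general class of bounded convex losses, there is a constant $\rho(\ell)$ with two properties. A fixed transformation of the stable posterior $P(Y\mid x_S,do(x_M))$ comes within a factor $\rho(\ell)$ of the minimax risk on every graph. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm guarantees a smaller factor, even on one six-vertex graph whose stable mechanisms are known. The constant is $(k+1)/2$ for classification with $k$ labels. For squared loss with a binary target it is $4/3$, attained by multiplying the stable log-odds by $3/4$. We also settle the approximability of stable subset selection: keeping the whole stable set guarantees a factor $(1+\sqrt k)^2/4$, and no efficient selection method guarantees a smaller one. For general targets in $[0,1]$, no efficient method is guaranteed to beat the constant predictor by any fixed margin, even when the minimax risk is nearly zero.

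## 1 Introduction

A predictor trained in one environment is often deployed in another, where some causal mechanisms have changed. The usual causal remedy is to rely only on the mechanisms that stay fixed. Its justification is a minimax property: in suitable graphs, the invariant predictor has the smallest worst-case risk of all predictors (Rojas-Carulla et al., 2018; Subbaswamy et al., 2019; Bühlmann, 2020).

This property fails in simple cases. For example, let $Y$ be a disease, $X_1$ a treatment, and $X_2$ a symptom affected by both. Hospitals differ in how treatment depends on the disease, but the posterior $P(Y\mid x_2,do(x_1))$ is the same in all of them. Liu et al. (2023) observed that predicting with this posterior can have a larger worst-case risk than ignoring the symptom. They proposed to estimate the worst-case risk of each subset of stable variables and keep the best subset. Other methods optimize the predictor directly against an adversarial environment (Jalaldoust et al., 2024). This raises a basic question: *when invariance is not exactly optimal, can any efficient method guarantee more than invariance does?*

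We show that the answer is no, unless $\mathrm P=\mathrm{NP}$. Call a predictor an *invariant rule* if it applies a fixed map to the stable posterior. The map depends on the loss alone, so the predictor involves no subset search and no adversarial optimization. Our main theorem says that every approximation factor achievable in polynomial time is achieved by an invariant rule. The table gives the resulting guarantees for $k$ labels.

| Problem | Best efficient guarantee | Attained by |
|---|---|---|
| 0–1 loss | factor $(k+1)/2$ | sampling from the squared posterior |
| Squared loss, $k\le10$ | factor $(k+2)/3$ | tempering the posterior |
| Squared loss, $k\ge10$ | factor $(1+\sqrt{k-1})^2/4$ | tempering the posterior |
| Squared loss, output a subset | factor $(1+\sqrt k)^2/4$ | the whole stable set |
| Squared loss, any labels in $[0,1]$ | risk $1/4$ | the constant $1/2$ |

The lower bounds face an unusual obstacle. The predictor observes every covariate, including everything the shifted mechanisms output. A reduction that stores a hard computation in these mechanisms therefore risks showing its answer to the predictor. We avoid this by making the mechanisms carry out a zero-knowledge proof.

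**Contributions.**

1. We determine the exact polynomial-time approximation threshold of causal minimax learning for every loss in our class, and show that an invariant rule attains it (Thm. 5.1).
2. We compute the threshold and an optimal rule for the 0–1 and squared losses (Thm. 4.4).
3. We determine the threshold for stable subset selection (Thm. 5.3), and show that general regression admits no nontrivial efficient guarantee (Thm. 5.4).

## 2 Related work

**Invariance and minimax optimality.** Invariant prediction goes back to Peters et al. (2016). Conditions for exact minimax optimality were given by Rojas-Carulla et al. (2018), Subbaswamy et al. (2019, 2022) and Christiansen et al. (2022). We use the model of Liu et al. (2023), who gave a graphical condition under which the whole stable set is optimal. Most recently, Kühne et al. (2026) gave conditions under which the stable blanket is optimal among all predictors, with examples showing that these cannot in general be dropped. Our guarantees require no graphical condition and come with matching lower bounds.

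**Computational limits.** Gu et al. (2025) proved that deciding whether a nontrivial invariant linear predictor exists is NP-hard. There the difficulty is discovering the invariance, whereas here it is given. Evaluating a worst-case risk amounts to solving a limited memory influence diagram, which is NP-hard (Mauá et al., 2012), as is solving zero-sum games without perfect recall (Koller & Megiddo, 1992). These results do not identify the best achievable factor for the predictor. In form, our theorem resembles that of Raghavendra (2008), where one algorithm is shown to be optimal across a family of problems.

**Tools.** Our proof system combines the coloring protocol of Goldreich et al. (1991), two-prover linear commitments (Ben-Or et al., 1988; Crépeau et al., 2019), and the challenge splitting of Cramer et al. (1994). Two-prover zero-knowledge proofs for NP with short messages go back to Dwork et al. (1992). The last step of each reduction uses membership comparability (Beigel et al., 1995; Ogihara, 1995; Agrawal & Arvind, 1996). Sampling in proportion to squares is also used in randomized social choice (Anshelevich & Postl, 2017).

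## 3 Preliminary

The target $Y$ takes values in a finite set $\mathcal Y$ of size $k\ge2$. We write $\Delta$ for the distributions on $\mathcal Y$ and $\mathbf 1_y$ for the point mass at $y$. The covariates $X=(X_1,\dots,X_d)$ have finite alphabets and are split into a stable set $S$ and a mutable set $M$.

**Assumption 3.1 (Mechanism shifts).** There is a DAG $G$ over $X\cup\{Y\}$ such that, in environment $e$,
$$P^e(x,y)=\underbrace{P(y\mid pa(y))\prod_{i\in S}P(x_i\mid pa(x_i))}_{w_S(x,y)}\ \underbrace{\prod_{i\in M}P^e(x_i\mid pa(x_i))}_{w_M^e(x,y)}.$$
The set $\mathcal E$ of environments consists of all choices of the mutable conditional tables.

**Assumption 3.2 (Loss).** The action set $\mathcal A$ is a convex polytope with rational vertices. For each $y$, the function $\ell(y,\cdot):\mathcal A\to[0,\infty)$ is continuous and convex, and vanishes at some action $a_y$. We write $\bar\ell=\max\ell$.

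The *0–1 loss* has $\mathcal A=\Delta$ and $\ell(y,a)=1-a(y)$, so classifiers may randomize. Any nonnegative cost matrix with a zero-cost decision for each label is covered in the same way. The *squared loss* is $|y-a|^2$, where the labels are distinct rational points of a Euclidean space and $\mathcal A$ is their convex hull. It includes regression and the Brier score.

The worst-case risk of a predictor $f:\mathcal X\to\mathcal A$ and the minimax risk are
$$\mathcal R(f)=\max_{e\in\mathcal E}\mathbb E_{P^e}\,\ell(Y,f(X)),\qquad \mathcal R^*=\min_f\mathcal R(f).$$
The minimum is over all predictors. The risk is linear in each mutable table, so the maximum is attained by deterministic mechanisms (cf. Liu et al., 2023, Thm. 4.8).

**Invariant rules.** The *stable posterior* is
$$\pi_x(y)=P(y\mid x_S,do(x_M))=\frac{w_S(x,y)}{\sum_z w_S(x,z)}.$$
If the denominator vanishes, then $x$ occurs in no environment, and we ignore it. A *rule* is a map $\phi:\Delta\to\mathcal A$. It defines the predictor $x\mapsto\phi(\pi_x)$. For squared loss we also consider the subset predictors of Subbaswamy et al. (2019) and Liu et al. (2023),
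$$f_{S'}(x)=\mathbb E[Y\mid x_{S'},do(x_M)],\qquad S'\subseteq S.$$

**Algorithms.** The labels and the loss are fixed. An *instance* consists of $G$, $M$, the alphabets, and the stable mechanisms as explicit rational tables. An algorithm is deterministic. It receives an instance and a point $x$, and returns a rational action $\hat f(x)$. Supplying the graph and the stable mechanisms exactly only strengthens our lower bounds.

## 4 Minimax analysis of invariant rules

For $\pi\in\Delta$ and $a\in\mathcal A$, let $L(\pi,a)$ be the vector with entries $L_y(\pi,a)=\pi(y)\ell(y,a)$. It records how the expected loss is divided among the labels. The division matters because a mutable mechanism can depend on $Y$, and so can steer each label toward the observations where that label fares worst.

**Definition 4.1 (Certificate).** A nonnegative $k\times k$ matrix $C$ *certifies* a rule $\phi$ if, coordinatewise,
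$$L(\pi,\phi(\pi))\le C\,L(\pi,a)\qquad\text{for all }\pi\in\Delta,\ a\in\mathcal A.\tag{1}$$
Let $\|C\|=\max_z\sum_yC_{yz}$, and define
$$\rho(\ell)=\min\{\|C\|: C\text{ certifies some rule}\}.$$

The all-ones matrix certifies the Bayes rule, so $\rho(\ell)\le k$. The minimum is attained: if $C_n\to C$ and $C_n$ certifies $\phi_n$, take $\phi(\pi)$ to be a limit point of $\phi_n(\pi)$.

The definition does not mention a graph, yet it controls the risk on all graphs.

**Theorem 4.2 (Guarantee on every graph).** Suppose $C$ certifies $\phi$. On any instance, let $\hat\pi_x\in\Delta$ satisfy $|\hat\pi_x(y)-\pi_x(y)|\le\eta$ for all $x,y$. Then $f(x)=\phi(\hat\pi_x)$ satisfies
$$\mathcal R(f)\le\|C\|\,\mathcal R^*+k(1+\|C\|)\bar\ell\,\eta.$$

**Remark 4.3.** The proof uses only that $w_S$ is fixed and that $\mathcal E$ is closed under applying a function to $Y$ before the mutable mechanisms read it. The theorem therefore also holds if $\mathcal E$ is enlarged so that mutable variables can change their parents, provided each environment is acyclic. This is a case of the varying-graph problem raised by Liu et al. (2023).

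Next we compute $\rho(\ell)$ for the standard losses.

**Theorem 4.4 (Optimal rules).**

(a) For the 0–1 loss, $\rho(\ell)=(k+1)/2$. An optimal rule predicts $y$ with probability $\pi(y)^2/\sum_z\pi(z)^2$.

(b) For the squared loss,
$$\rho(\ell)=\min_{3/4\le\tau<1}\left[\frac1{4(1-\tau)}+\frac{k-1}{4\tau}\right]=\begin{cases}(k+2)/3,&k\le10,\\ (1+\sqrt{k-1})^2/4,&k\ge10.\end{cases}$$
For real labels and the minimizing $\tau$, an optimal rule is
$$\phi(\pi)=\max_y\min_z\frac{\pi(y)^\tau y+\pi(z)^\tau z}{\pi(y)^\tau+\pi(z)^\tau},\tag{2}$$
where $y,z$ range over the support of $\pi$. For vector labels, apply (2) in each coordinate and project onto $\mathcal A$.

**Example 4.5.** For $\mathcal Y=\{0,1\}$ and $p=\pi_x(1)$, rule (2) predicts
$$\frac{p^{3/4}}{p^{3/4}+(1-p)^{3/4}}.$$
Its worst-case squared error is at most $\frac43\mathcal R^*$, whatever the graph and however many mechanisms shift.

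## 5 Optimality among efficient algorithms

An algorithm that reads all the stable tables knows much more than an invariant rule does. Our main theorem shows that it cannot turn this knowledge into a better factor.

Let $G_0$ be the graph on $Y,Q_1,Q_2,M_1,M_2,T$ with edges
$$Q_1\to Q_2,\qquad Q_1\to M_1\leftarrow Y\to M_2\leftarrow Q_2,$$
and an edge from every other vertex into $T$. Only $M_1$ and $M_2$ are mutable.

**Theorem 5.1 (Approximation threshold).** Assume $\mathrm P\ne\mathrm{NP}$. For every loss satisfying Asm. 3.2 and every $c\ge1$, the following are equivalent.

1. For every $\varepsilon>0$, some polynomial-time algorithm achieves $\mathcal R(\hat f)\le c\,\mathcal R^*+\varepsilon$ on all instances.
2. Statement 1 holds for instances with graph $G_0$.
3. Some invariant rule has worst-case risk at most $c\,\mathcal R^*$ on all instances.
4. $c\ge\rho(\ell)$.

Statements 3 and 4 are equivalent without any complexity assumption.

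The lower bound has three steps. First, when $c<\rho(\ell)$, duality yields a finite prediction problem in which no predictor is within a factor $c$ for every possible family of available scenarios. Second, we make a scenario available exactly when an associated formula is satisfiable. The two mutable mechanisms must prove that they follow an available scenario, and their proof does not reveal which one. Third, a good predictor then rules out one satisfiability pattern of the formulas, which is enough to solve SAT.

**Remark 5.2.** The theorem also holds for strictly positive stable tables. Mixing the four stable tables of $G_0$ with uniform tables at weight $\eta$ changes every risk by at most $4\eta\bar\ell$, which the additive error absorbs. Two mutable variables are needed in general. With one mutable variable on a fixed graph, $\mathcal R(f)$ is a sum over its parent values of a maximum over its own value, so the 0–1 minimax problem is a linear program of polynomial size.

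We now return to the question of Liu et al. (2023): which stable subset should be transferred? Let $\beta_k=(1+\sqrt k)^2/4$.

**Theorem 5.3 (Subset selection).** Consider the squared loss, and let $1\le c<\beta_k$.

(a) On every instance, $\mathcal R(f_S)\le\beta_k\mathcal R^*\le\beta_k\min_{S'}\mathcal R(f_{S'})$.

(b) Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm always finds a subset $\hat S$ with $\mathcal R(f_{\hat S})\le c\min_{S'}\mathcal R(f_{S'})$. This holds on a fixed graph with five stable covariates.

(c) On some instance, every subset has $\mathcal R(f_{S'})>c\,\mathcal R^*$.

Thus keeping the whole stable set is an optimal efficient selection method. There are only 32 subsets in (b), so the difficulty lies in comparing their risks. Since $\rho(\ell)<\beta_k$ for all $k\ge2$, part (c) shows that tempering has a strictly better guarantee than even an exact subset search.

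These factors grow with $k$. If the number of target values is unrestricted, no useful guarantee remains.

**Theorem 5.4 (Regression).** For every $\varepsilon>0$ there is a finite label set $\mathcal Y\subset[0,1]$ with the following property under squared loss. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm achieves $\mathcal R(\hat f)\le\frac14-\varepsilon$ on all instances on $G_0$ that satisfy $\mathcal R^*\le\varepsilon$.

The constant predictor $1/2$ always has risk at most $1/4$, so this is tight.

## 6 Conclusion

Invariance and minimax optimality coincide only on special graphs. Under a polynomial-time constraint, however, the best invariant rule has the best approximation factor of any method. This is a statement about guarantees over instances, and optimization can still help on a particular one. Our analysis assumes observed covariates and bounded losses. The threshold for the logarithmic loss and the exact threshold of each individual graph remain open.

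## References

- Agrawal, M. and Arvind, V. Quasi-linear truth-table reductions to p-selective sets. *Theoretical Computer Science*, 158, 1996.
- Anshelevich, E. and Postl, J. Randomized social choice functions under metric preferences. *JAIR*, 58, 2017.
- Beigel, R., Kummer, M., and Stephan, F. Approximable sets. *Information and Computation*, 120, 1995.
- Ben-Or, M., Goldwasser, S., Kilian, J., and Wigderson, A. Multi-prover interactive proofs: How to remove intractability assumptions. *STOC*, 1988.
- Bühlmann, P. Invariance, causality and robustness. *Statistical Science*, 35, 2020.
- Christiansen, R., Pfister, N., Jakobsen, M. E., Gnecco, N., and Peters, J. A causal framework for distribution generalization. *IEEE TPAMI*, 44, 2022.
- Cramer, R., Damgård, I., and Schoenmakers, B. Proofs of partial knowledge and simplified design of witness hiding protocols. *CRYPTO*, 1994.
- Crépeau, C., Massenet, A., Salvail, L., Stinchcombe, L., and Yang, N. Practical relativistic zero-knowledge for NP. arXiv:1912.08939, 2019.
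- Dwork, C., Feige, U., Kilian, J., Naor, M., and Safra, S. Low communication 2-prover zero-knowledge proofs for NP. *CRYPTO*, 1992.
- Goldreich, O., Micali, S., and Wigderson, A. Proofs that yield nothing but their validity. *JACM*, 38, 1991.
- Gu, Y., Fang, C., Xu, Y., Guo, Z., and Fan, J. Fundamental computational limits in pursuing invariant causal prediction and invariance-guided regularization. arXiv:2501.17354, 2025.
- Jalaldoust, K., Bellot, A., and Bareinboim, E. Partial transportability for domain generalization. *NeurIPS*, 2024.
- Koller, D. and Megiddo, N. The complexity of two-person zero-sum games in extensive form. *Games and Economic Behavior*, 4, 1992.
- Kühne, L., Schur, F., and Peters, J. Prediction-intervention games and invariant sets. arXiv:2605.16828, 2026.
- Liu, M., Zheng, X., Sun, X., Fang, F., and Wang, Y. Which invariance should we transfer? A causal minimax learning approach. *ICML*, 2023. arXiv:2107.01876.
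- Mauá, D. D., de Campos, C. P., and Zaffalon, M. Solving limited memory influence diagrams. *JAIR*, 44, 2012.
- Ogihara, M. Polynomial-time membership comparable sets. *SIAM Journal on Computing*, 24, 1995.
- Peters, J., Bühlmann, P., and Meinshausen, N. Causal inference by using invariant prediction. *JRSS B*, 78, 2016.
- Petrank, E. The hardness of approximation: Gap location. *Computational Complexity*, 4, 1994.
- Raghavendra, P. Optimal algorithms and inapproximability results for every CSP? *STOC*, 2008.
- Raz, R. A parallel repetition theorem. *SIAM Journal on Computing*, 27, 1998.
- Rojas-Carulla, M., Schölkopf, B., Turner, R., and Peters, J. Invariant models for causal transfer learning. *JMLR*, 19, 2018.
- Subbaswamy, A., Schulam, P., and Saria, S. Preventing failures due to dataset shift: Learning predictive models that transport. *AISTATS*, 2019.
- Subbaswamy, A., Chen, B., and Saria, S. A unifying causal framework for analyzing dataset shift-stable learning algorithms. *Journal of Causal Inference*, 10, 2022.

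# Appendix

## A Guarantees for invariant rules

### A.1 Proof of Thm. 4.2: Guarantee on every graph

Fix an environment $e$ and a minimax predictor $f^*$. For any map $\sigma:\mathcal Y\to\mathcal Y$, feeding $\sigma(Y)$ to the mutable mechanisms in place of $Y$ gives another environment. Its distribution is
$$P^{e,\sigma}(x,z)=w_S(x,z)\,w_M^e(x,\sigma(z)).$$
Let $W(x)=\sum_zw_S(x,z)$. Taking $\sigma$ constant gives
$$\sum_xw_M^e(x,y)W(x)=1\qquad\text{for each }y.\tag{3}$$
Define
$$r_{yz}=\sum_xw_M^e(x,y)\,w_S(x,z)\,\ell(z,f^*(x)).$$
The risk of $f^*$ under $P^{e,\sigma}$ is $\sum_zr_{\sigma(z)z}$. Maximizing over $\sigma$ gives
$$\sum_z\max_yr_{yz}\le\mathcal R^*.\tag{4}$$

Apply (1) at $(\hat\pi_x,f^*(x))$, and then replace $\hat\pi_x$ by $\pi_x$ in the weights:
$$\pi_x(y)\ell(y,f(x))\le\sum_zC_{yz}\,\pi_x(z)\ell(z,f^*(x))+\eta\bar\ell\Big(1+\sum_zC_{yz}\Big).$$
Multiply by $w_M^e(x,y)W(x)$ and sum over $x,y$. By (3),
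$$\mathbb E_{P^e}\ell(Y,f(X))\le\sum_{y,z}C_{yz}r_{yz}+k(1+\|C\|)\bar\ell\eta.$$
By (4), the first term is at most $\|C\|\mathcal R^*$. ∎

### A.2 Proof of Thm. 4.4: Optimal rules

**Diagonal entries.** For both losses, every certificate has $C_{yy}\ge1$. To see this, take $z\ne y$, $\pi=\epsilon\mathbf 1_y+(1-\epsilon)\mathbf 1_z$ and $a=a_z$. Row $z$ of (1) gives $\ell(z,\phi(\pi))=O(\epsilon)$, so $\phi(\pi)\to a_z$ as $\epsilon\to0$. Row $y$ gives $\ell(y,\phi(\pi))\le C_{yy}\ell(y,a_z)$. Since $\ell(y,a_z)>0$, the claim follows in the limit.

**(a), lower bound.** Take $\pi=(\mathbf 1_y+\mathbf 1_z)/2$ and $b=\phi(\pi)$. Row $y$ with $a=\mathbf 1_y$ gives $1-b(y)\le C_{yz}$. Symmetrically, $1-b(z)\le C_{zy}$. Hence $C_{yz}+C_{zy}\ge1$. The entries of $C$ thus sum to at least $k+\binom k2$, so $\|C\|\ge(k+1)/2$.

**(a), upper bound.** Let $C$ have diagonal entries $1$ and other entries $1/2$. By linearity, it suffices to check row $y$ of (1) at $a=\mathbf 1_u$. If $u\ne y$, the right side is at least $\pi(y)$, which suffices. If $u=y$, put $s=(\sum_{z\ne y}\pi(z)^2)^{1/2}$. The left side is
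$$\frac{\pi(y)s^2}{\pi(y)^2+s^2}\le\frac s2\le\frac{1-\pi(y)}2,$$
and the last expression is the right side.

**(b), lower bound.** Again take $\pi=(\mathbf 1_y+\mathbf 1_z)/2$ and $b=\phi(\pi)$. Minimizing row $y$ over $a$ on the segment from $y$ to $z$ gives
$$|y-b|\le h(C_{yy},C_{yz})\,|y-z|,\qquad h(A,B)=\sqrt{\frac{AB}{A+B}}.$$
By the triangle inequality, $h(C_{yy},C_{yz})+h(C_{zz},C_{zy})\ge1$.

Let $A$ and $B$ be the means of the diagonal and off-diagonal entries of $C$. The function $h$ is concave, so averaging over ordered pairs gives $h(A,B)\ge1/2$, that is, $1/A+1/B\le4$. Since $A\ge1$, we can write $A=1/(4(1-\tau))$ with $\tau\in[3/4,1)$. Then $B\ge1/(4\tau)$, and $\|C\|\ge A+(k-1)B$ gives the bound.

**(b), upper bound.** Fix $\tau\in[3/4,1)$. Let $C$ have diagonal entries $A=1/(4(1-\tau))$ and other entries $B=1/(4\tau)$. For $r>0$, the AM–GM inequality with weights $4\tau-3,\,2,\,1$ gives $(4\tau-3)+2r^\tau+r^{2\tau}\ge4\tau r$. Equivalently,
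$$(1+r^\tau)^2\ge1/A+r/B.\tag{5}$$

First suppose the labels are real. Let $m_{yz}=m_{zy}$ be the fraction in (2), and let $r=\pi(y)/\pi(z)$. By Cauchy–Schwarz and (5), for every real $a$,
$$(y-m_{yz})^2=\frac{(y-z)^2}{(1+r^\tau)^2}\le A(y-a)^2+\frac Br(z-a)^2.$$
After multiplying by $\pi(y)$, we see that the action $m_{yz}$ satisfies row $y$ of (1) for each $z\ne y$. So does $m_{yy}=y$. By convexity, so does every point of $[\min_zm_{yz},\max_zm_{yz}]$.

The value $\phi(\pi)$ lies in this interval for every $y$ in the support. It is at least the left endpoint by definition. If $y^*$ attains the maximum in (2), then $\phi(\pi)\le m_{y^*y}\le\max_zm_{yz}$. Rows outside the support hold trivially.

This argument allows different labels to have the same numerical value. For vector labels, apply it in each coordinate and add the inequalities. Projection onto $\mathcal A$ does not increase the distance to any label.

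Finally, $A+(k-1)B$ is minimized at $\tau=\max\{3/4,\ \sqrt{k-1}/(1+\sqrt{k-1})\}$, which gives the stated values. ∎

## B The computational lower bound

### B.1 Known results

In the *coloring game* on a graph, prover 1 receives a uniform edge and prover 2 a uniform endpoint of that edge. Prover 1 assigns distinct colors from $\{0,1,2\}$ to the two endpoints, and prover 2 colors its vertex. They win if they agree on that vertex. In the $\nu$-fold game they receive $\nu$ independent question pairs at once and must win all of them. The *value* of a game is the largest winning probability.

**Fact B.1 (Petrank, 1994; Raz, 1998).** For every $\delta'>0$ there are an integer $\nu$ and a polynomial-time map from Boolean formulas $\psi$ to graphs $\Gamma$ with the following property. If $\psi$ is satisfiable, then $\Gamma$ is 3-colorable. Otherwise the $\nu$-fold coloring game on $\Gamma$ has value at most $\delta'$.

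Indeed, in the unsatisfiable case of Petrank's reduction, every coloring leaves at least a fixed fraction $\eta_0>0$ of the edges monochromatic. The game then has value at most $1-\eta_0/2$. By Raz's theorem, the repeated value decays exponentially, at a rate depending only on this gap and the number of answers.

**Lemma B.2 (Beigel et al., 1995; Ogihara, 1995; Agrawal & Arvind, 1996).** Fix $N$. Suppose a polynomial-time algorithm takes $N$ formulas and outputs a vector in $\{0,1\}^N$ that always differs from their satisfiability pattern. Then $\mathrm P=\mathrm{NP}$.

*Proof.* We recall the argument. To decide a formula, maintain a list of its restrictions that contains a satisfiable member if the formula is satisfiable. At each stage, set the next variable both ways in every member.

While the list has at least $2^N$ members, index $2^N$ of them as $\xi_b$ for $b\in\{0,1\}^N$. Run the algorithm on the formulas $\psi_j=\bigvee_{b:\,b_j=1}\xi_b$, and delete $\xi_b$ for the output $b$. This is safe: if $\xi_b$ were the only satisfiable indexed member, the true pattern would be $b$. When all variables are set, evaluate the remaining members. ∎

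### B.2 Prediction when the available scenarios are unknown

A *menu* is a finite set $I$ of *cells*, with a rational $\pi_i\in\Delta$ for each $i\in I$. A *scenario* is a subset $F\subseteq I$. For a nonempty family $\mathcal F$ of scenarios and $g\in\mathcal A^I$, define
$$V_{\mathcal F}(g)=\sum_y\max_{F\in\mathcal F}\sum_{i\in F}L_y(\pi_i,g_i),\qquad V^*_{\mathcal F}=\min_gV_{\mathcal F}(g).$$

**Lemma B.3.** If $1\le c<\rho(\ell)$, there is a menu such that every $g\in\mathcal A^I$ satisfies $V_{\mathcal F}(g)>cV^*_{\mathcal F}$ for some nonempty $\mathcal F$.

*Proof.* **Step 1: finitely many constraints.** Consider the compact product space of pairs $(C,\phi)$, where $C\ge0$, $\|C\|\le c$, and $\phi$ maps the rational points of $\Delta$ to $\mathcal A$. For each rational $\pi$ and each $a\in\mathcal A$, constraint (1) defines a closed subset.

These subsets have empty intersection. Otherwise we could extend $\phi$ to all of $\Delta$ by taking limit points along rational sequences, and obtain $\rho(\ell)\le c$. By compactness, there are finite sets $\Pi$ of rational posteriors and $\mathcal A_0$ of actions for which the constraints already have no solution.

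**Step 2: duality.** Fix $\phi\in\mathcal A^\Pi$. The following linear system in $C\ge0$ is infeasible:
$$\sum_zC_{yz}L_z(\pi,a)\ge L_y(\pi,\phi(\pi))\quad(y\in\mathcal Y,\ \pi\in\Pi,\ a\in\mathcal A_0),\qquad\sum_yC_{yz}\le c\quad(z\in\mathcal Y).$$
Farkas' lemma gives multipliers $\mu_{y\pi a}\ge0$ and $\lambda_z\ge0$ such that $\sum_{\pi,a}\mu_{y\pi a}L_z(\pi,a)\le\lambda_z$ for all $y,z$, and $\sum\mu_{y\pi a}L_y(\pi,\phi(\pi))>c\sum_z\lambda_z$. Hence
$$\sum_{y,\pi,a}\mu_{y\pi a}L_y(\pi,\phi(\pi))>c\sum_z\max_y\sum_{\pi,a}\mu_{y\pi a}L_z(\pi,a).\tag{6}$$
Condition (6) is open in $(\mu,\phi)$ and homogeneous in $\mu$. So $\mu$ can be taken integral, and by compactness finitely many integral $\mu$ serve all $\phi\in\mathcal A^\Pi$. Let $n$ be the largest sum of entries among them.

**Step 3: the menu.** Let $I=\Pi\times[n]$, and give cell $(\pi,j)$ the posterior $\pi$. Given $g\in\mathcal A^I$, put $\phi(\pi)=\frac1n\sum_jg_{(\pi,j)}$, and choose one of the finitely many $\mu$ that satisfies (6).

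For each $\pi$, choose uniformly at random disjoint sets $J_{y\pi a}\subseteq[n]$ of sizes $\mu_{y\pi a}$. Let
$$F_y=\bigcup_{\pi,a}\{\pi\}\times J_{y\pi a},\qquad\mathcal F=\{F_y:y\in\mathcal Y\}.$$
Playing action $a$ on $\{\pi\}\times J_{y\pi a}$ shows that $cV^*_{\mathcal F}$ is always at most the right side of (6). On the other hand, using scenario $F_y$ for label $y$ and then convexity,
$$\mathbb E\,V_{\mathcal F}(g)\ge\sum_{y,\pi,a}\frac{\mu_{y\pi a}}n\sum_jL_y(\pi,g_{(\pi,j)})\ge\sum_{y,\pi,a}\mu_{y\pi a}L_y(\pi,\phi(\pi)).$$
By (6), some outcome has $V_{\mathcal F}(g)>cV^*_{\mathcal F}$. ∎

### B.3 A proof system that hides the scenario

We use games of the following form. Questions $(q_1,q_2)$ are drawn from a distribution that does not depend on the cell $i\in I$. A *strategy* is a pair of functions giving answers $m_1=h_1(i,q_1)$ and $m_2=h_2(q_2)$. Acceptance is determined by $i$ and the *transcript* $\omega=(q_1,q_2,m_1,m_2)$.

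**Lemma B.4.** Fix $I$ and a rational $\delta\in(0,1)$. Suppose we are given a formula $\psi_F$ for each $F\subseteq I$, and let $\mathcal F=\{F:\psi_F\text{ is satisfiable}\}$. In polynomial time one can construct, as explicit tables, a game and distributions $\mathrm{Sim}_i$ on transcripts accepted for $i$, such that:

(a) *Soundness.* For every strategy there are weights $\theta_F\ge0$ with $\sum_{F\in\mathcal F}\theta_F\le1$ such that, for all $i$,
$$\Pr[\text{accept}\mid i]\le\sum_{F\in\mathcal F:\ i\in F}\theta_F+\delta.$$

(b) *Hiding.* For every $F\in\mathcal F$ there is a random strategy under which, for every $i\in F$, the transcript has distribution $\mathrm{Sim}_i$.

*Proof.* Let $N=2^{|I|}$. Apply Fact B.1 with $\delta'=\delta/(2N)$ to obtain $\nu$ and graphs $\Gamma_F$. We work in $\mathbb Z_p$, for an odd integer $p$ chosen below. A *line* is a map $s\mapsto\chi s+b$ with slope $\chi\in\{0,1,2\}$ and intercept $b\in\mathbb Z_p$. As $p$ is odd, two lines of different slopes agree at exactly one point.

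**Questions.** For each $F\subseteq I$ and $j\in[\nu]$, independently draw a uniform edge $E_{Fj}$ of $\Gamma_F$ and a uniform endpoint $v_{Fj}$. Draw an independent uniform $r\in\mathbb Z_p$. The question $q_1$ lists the edges. The question $q_2$ lists the endpoints and $r$.

**Answers.** For each $(F,j)$, prover 1 gives one line for each endpoint of $E_{Fj}$, with different slopes. It also gives a guess $\hat r_F\in\mathbb Z_p$ for each $F$. Prover 2 gives a share $r_F\in\mathbb Z_p$ for each $F$, and a value $z_{Fj}\in\mathbb Z_p$ for each $(F,j)$.

**Acceptance.** The transcript is accepted for $i$ if:

- (A1) $\sum_Fr_F=r$;
- (A2) $\hat r_F=r_F$ whenever $i\notin F$;
- (A3) for each $(F,j)$, the line given for $v_{Fj}$ takes the value $z_{Fj}$ at $r_F$.

Let $K$ be the number of pairs $(i,q_1)$, which does not depend on $p$. Put $B=NK+(2\nu NK)^2$, and let $p$ be the least odd integer with $p\ge2B^N/\delta$. Since $N$ and $\nu$ are constants, all tables have polynomial size.

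**Soundness.** Fix a strategy. Over all its inputs, prover 1 uses at most $NK$ guesses and $2\nu NK$ lines. Call $s\in\mathbb Z_p$ *marked* if it is one of these guesses, or if two used lines of different slopes agree at $s$. There are at most $B$ marked points.

Let $\Phi$ be the first scenario, in a fixed order, whose share is unmarked. It is undefined if all shares are marked. Since $\Phi$ is a function of $q_2$ alone, $\theta_F=\Pr[\Phi=F]$ does not depend on $i$. Fix $i$ and split the accepting event into three cases.

1. *$\Phi$ is undefined.* By (A1), $r$ is a sum of $N$ marked points. This has probability at most $B^N/p\le\delta/2$.

2. *$\Phi=F\in\mathcal F$.* An unmarked share equals no guess, so (A2) forces $i\in F$. These events contribute at most $\sum_{F\in\mathcal F:\,i\in F}\theta_F$.

3. *$\Phi=F\notin\mathcal F$.* Condition on $r$ and on the questions for all other scenarios. We define a strategy for the $\nu$-fold coloring game on $\Gamma_F$. Prover 1 answers the slopes of its lines. In coordinate $j$, prover 2 answers the least slope of a used line through $(r_F,z_{Fj})$, or $0$ if there is none. When $r_F$ is unmarked, all used lines through this point have the same slope. By (A3), acceptance with $\Phi=F$ therefore implies a win. It has probability at most $\delta/(2N)$ for each such $F$.

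Adding the three cases proves (a).

**The distribution $\mathrm{Sim}_i$.** Draw the edges and endpoints as above. Draw independent uniform shares, and let $r$ be their sum. For each $(F,j)$, independently draw a uniform pair of lines with different slopes, and define $z_{Fj}$ by (A3). Put $\hat r_F=r_F$ if $i\notin F$, and $\hat r_F=0$ otherwise. This transcript is always accepted. The sample space has polynomial size, so its distribution can be tabulated.

**Hiding.** Fix $F^*\in\mathcal F$. The provers draw all their randomness jointly, before seeing the questions.

- They draw independent uniform shares $r_F$ for $F\ne F^*$. Prover 2 later determines $r_{F^*}$ by (A1). Prover 1 guesses $r_F$ when $F\ne F^*$ and $i\notin F$, and guesses $0$ otherwise.
- For $F^*$ and each $j$, they take a proper coloring of $\Gamma_{F^*}$ and permute its colors uniformly. Each vertex gets the line whose slope is its color, with an independent uniform intercept. Prover 1 reports the lines of its edge. Prover 2 evaluates the line of its vertex at $r_{F^*}$.
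- For $F\ne F^*$ and each $j$, they draw an independent uniform value $\zeta_v$ for every vertex $v$, and a uniform pair of distinct slopes. Prover 2 reports $\zeta_{v_{Fj}}$. Prover 1 reports the lines with those slopes through the points $(r_F,\zeta_v)$, for the two endpoints $v$ of its edge.

Let $i\in F^*$. Because $r$ is uniform, the shares are independent and uniform, and independent of the edges and endpoints. Given the shares and the questions, the reported pairs of lines are independent and uniform among pairs with different slopes. The remaining entries are determined exactly as in $\mathrm{Sim}_i$. This proves (b). ∎

### B.4 The causal instance

Given a menu and the game of Lemma B.4, define an instance on $G_0$ as follows.

- $Y$ is uniform on $\mathcal Y$.
- $Q_1=(i,q_1)$ and $Q_2=q_2$, where $i$ is uniform on $I$ and independent of the questions.
- $M_1$ and $M_2$ range over the answers of the two provers.
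- If the transcript is accepted for $i$, then $T$ equals an erasure symbol $\bot$ with probability $\pi_i(Y)$. In all other cases $T=Y$.

A deterministic environment is exactly a choice of one strategy for each value of $Y$. At an observation $(i,\omega,\bot)$ with $\omega$ in the support of $\mathrm{Sim}_i$, the stable posterior is $\pi_i$. For a predictor $f$, define $g^f\in\mathcal A^I$ by
$$g^f_i=\mathbb E_{\omega\sim\mathrm{Sim}_i}f(i,\omega,\bot).$$

**Lemma B.5.** Let $\kappa=1/(k|I|)$. If $\mathcal F\ne\emptyset$, then for every predictor $f$,
$$\mathcal R(f)\ge\kappa V_{\mathcal F}(g^f),\qquad\mathcal R^*\le\kappa V^*_{\mathcal F}+\delta\bar\ell.$$

*Proof.* For each $y$, let $F_y$ attain the maximum for $y$ in $V_{\mathcal F}(g^f)$, and use the random strategy of Lemma B.4(b) for $F_y$. This defines a random environment. Losses are nonnegative, so its expected risk is at least
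$$\kappa\sum_y\sum_{i\in F_y}\pi_i(y)\,\mathbb E_{\omega\sim\mathrm{Sim}_i}\ell(y,f(i,\omega,\bot)).$$
By Jensen's inequality this is at least $\kappa V_{\mathcal F}(g^f)$. Some environment has risk at least the average, which proves the first bound.

For the second, let $g^*$ attain $V^*_{\mathcal F}$. Predict $g_i^*$ when $T=\bot$, and $a_T$ otherwise. In a deterministic environment the risk is
$$\kappa\sum_y\sum_i\Pr[\text{accept}\mid i,Y=y]\,L_y(\pi_i,g_i^*).$$
Applying Lemma B.4(a) for each $y$ bounds this by $\kappa V_{\mathcal F}(g^*)+\delta\bar\ell$. ∎

### B.5 Proof of Thm. 5.1: Approximation threshold

**4 implies 3.** Apply Thm. 4.2 with an optimal certificate and $\eta=0$.

**4 implies 1.** Compute $\pi_x$ from $k$ products of table entries. Round it to a fixed finite rational net of $\Delta$, fine enough that the error in Thm. 4.2 is at most $\varepsilon/2$. For each net point, store a rational action whose losses are within $\varepsilon/2$ of those of the optimal rule's action. Return the stored action.

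**1 implies 2** trivially.

For the remaining implications, suppose $c<\rho(\ell)$. Take the menu of Lemma B.3, and put
$$D_{\mathcal F}(g)=\kappa\big(V_{\mathcal F}(g)-cV^*_{\mathcal F}\big).$$
The function $\max_{\mathcal F\ne\emptyset}D_{\mathcal F}$ is continuous and positive on the compact set $\mathcal A^I$. It is therefore at least $3\gamma$ for some $\gamma>0$. By uniform continuity, a fine rational grid divides $\mathcal A^I$ into finitely many pieces, each of which can be labeled by a nonempty family $\mathcal F$ with $D_{\mathcal F}>2\gamma$ throughout the piece. This finite table depends only on $\ell$ and $c$.

Choose $\delta$ with $c\delta\bar\ell\le\gamma$. By Lemma B.5, if the true family $\mathcal F$ of the instance is nonempty, then
$$\mathcal R(f)\le c\,\mathcal R^*+\gamma\quad\Longrightarrow\quad D_{\mathcal F}(g^f)\le2\gamma.\tag{7}$$

**2 implies 4.** Suppose an algorithm achieves factor $c$ and additive error $\gamma$ on $G_0$. Given formulas $(\psi_F)_{F\subseteq I}$, construct the instance and compute $g^{\hat f}$. This takes polynomially many calls to the algorithm. Output the label of the piece containing $g^{\hat f}$.

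This label is never the true family. If the true family is nonempty, this follows from (7). If it is empty, it follows because labels are nonempty. We have thus excluded one satisfiability pattern of $2^{|I|}$ formulas, and Lemma B.2 gives $\mathrm P=\mathrm{NP}$.

**3 implies 4.** Suppose a rule $\phi$ achieves factor $c$, and put $g_i=\phi(\pi_i)$. Choose $\mathcal F$ with $D_{\mathcal F}(g)>2\gamma$, and choose formulas whose true family is $\mathcal F$. On the resulting instance, the predictor $f(x)=\phi(\pi_x)$ has $g^f=g$. This contradicts (7), with no complexity assumption. ∎

## C Subset selection and regression

### C.1 Proof of Thm. 5.3: Subset selection

**(a)** Fix $\pi$ and $a$. Let $\mu$ be the mean of $\pi$, and put $a'=2\mu-a$. Then $\sum_z\pi(z)|z-a'|^2=\sum_zL_z(\pi,a)$. Since $y-\mu=\frac12[(y-a)+(y-a')]$,
$$\sqrt{L_y(\pi,\mu)}\le\frac12\sqrt{L_y(\pi,a)}+\frac12\sqrt{\textstyle\sum_zL_z(\pi,a)}.$$
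By Cauchy–Schwarz,
$$L_y(\pi,\mu)\le\frac{1+\sqrt k}4L_y(\pi,a)+\frac{1+1/\sqrt k}4\sum_zL_z(\pi,a).$$
This certifies the posterior mean with a matrix of norm $\beta_k$. Now apply Thm. 4.2.

**(b) Parameters.** For $b,s\in(0,1)$ and labels $y\ne z$, define
$$\lambda_s^{yz}=\frac{(1-s)\mathbf 1_y+s\mathbf 1_z}{|y-z|^2},\qquad J(s)=\max\{(k-1)(1-b)s^2,\ b(1-s)^2\}.$$
The normalized weights $\lambda_s^{yz}$ have mean $y+s(z-y)$.

To interpret $J$, fix $y$. Suppose that for each $z\ne y$ there is an observation with label weights $\lambda_b^{yz}$, on which we predict $y+s(z-y)$. Then label $y$ incurs total weighted loss $(k-1)(1-b)s^2$, and every other label incurs $b(1-s)^2$.

At $t=1/\sqrt k$ and $b=(1+t)/2$, the two terms of $J(t)$ are equal. Hence $J(b)/J(t)\ge b^2/t^2=\beta_k$. By continuity we can fix rational $b,t$ with $J(b)>cJ(t)$.

**The instance.** Given two formulas, apply Lemma B.4 with $I=\{1,2\}$. Attach the formulas to the scenarios $\{1\}$ and $\{2\}$, and attach an unsatisfiable formula to the other two scenarios. Define $Y,Q_1,Q_2,M_1,M_2$ as in Appx. B.4.

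Add independent stable roots $U_1,U_2$, uniform on $[n^2]$, for a large constant $n$. Add a mutable variable $M_0=(\hat y,\hat u_1,\hat u_2)\in\mathcal Y\times[n^2]^2$ with parents $Y,U_1,U_2$. All other vertices are parents of $T$. The stable covariates are $Q_1,Q_2,U_1,U_2,T$.

If the transcript is accepted for $i$, then for each $z\ne\hat y$ we set $T=(i,z)$ with probability
$$\begin{cases}n^{-1}\lambda_b^{\hat yz}(Y)&\text{if }\hat u_1=U_1\text{ and }\hat u_2=U_2,\\ n^{-2}\lambda_t^{\hat yz}(Y)&\text{if }\hat u_i\ne U_i\text{ and }\hat u_{3-i}=U_{3-i},\\ n^{-2}\lambda_b^{\hat yz}(Y)&\text{if }\hat u_{3-i}\ne U_{3-i}.\end{cases}$$
In all other cases $T=Y$. For large $n$ these are valid probabilities. Constants in $O(\cdot)$ below depend only on $\mathcal Y,b,t$.

**The subset predictors.** If $T\notin S'$, then $f_{S'}=\mathbb EY$. Its risk is the positive constant $\mathbb E|Y-\mathbb EY|^2$.

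Suppose $T\in S'$. There is no loss when $T=Y$. In any environment, outcomes with $(\hat u_1,\hat u_2)\ne(U_1,U_2)$ contribute $O(n^{-2})$ to the risk. It remains to consider $T=(i,z)$ with both guesses correct. Under $do(x_M)$, summing over omitted questions contributes a factor that does not depend on $Y$. Dropping the superscript $\hat yz$, the posterior is proportional to the following weights.

| Omitted among $U_1,U_2$ | Weights |
|---|---|
| neither, or only $U_{3-i}$ | $\lambda_b$ |
| only $U_i$ | $n^{-3}\lambda_b+(1-n^{-2})n^{-2}\lambda_t$ |
| both | $\big(n^{-5}+(1-n^{-2})n^{-2}\big)\lambda_b+(1-n^{-2})n^{-4}\lambda_t$ |

Call $S'$ *$i$-good* if it contains $T$ and $U_{3-i}$ but not $U_i$. The prediction is $\hat y+s(z-\hat y)$, where $s=t+O(1/n)$ if $S'$ is $i$-good, and $s=b+O(1/n)$ otherwise.

**The risks.** Suppose that only formula $j$ is satisfiable. Cell $j$ occurs with probability $1/2$, and some strategy has it accepted with probability one. The other cell is accepted with probability at most $\delta$. Hence every $j$-good subset satisfies
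$$\mathcal R(f_{S'})\le\frac{J(t)+O(\delta+1/n)}{2n}.\tag{8}$$
The environment can also guess $U_1,U_2$ correctly, and choose $\hat y=Y$ or $\hat y\ne Y$ according to the larger term of $J(b)$. Hence every other subset containing $T$ satisfies
$$\mathcal R(f_{S'})\ge\frac{J(b)-O(1/n)}{2n}.\tag{9}$$

For large $n$ and small $\delta$, a selector with factor $c$ must therefore return a $j$-good subset. No subset is both 1-good and 2-good. So if the output is not 1-good, we can exclude the pattern $(1,0)$, and otherwise we can exclude $(0,1)$. Lemma B.2 gives $\mathrm P=\mathrm{NP}$.

**(c)** Use the same instance with exactly one satisfiable formula, but replace $\lambda_t$ by $\lambda_b$ in the mechanism of $T$. Now (9) holds for every subset containing $T$, and the other subsets still have constant risk. Consider the predictor that returns $T$ when $T\in\mathcal Y$, and $\hat y+t(z-\hat y)$ when $T=(i,z)$. It obeys the bound in (8). Taking $n$ large and $\delta$ small proves the claim. ∎

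### C.2 Proof of Thm. 5.4: Regression

Choose integers $s\ge1$ and $n\ge3$, and a rational $\delta>0$, such that
$$\frac1{2(s+1)}+\frac2n<\varepsilon,\qquad\frac sn+n^2\delta\le\varepsilon.$$
Let $\mathcal Y_0\subset[0,1/n]$ and $\mathcal Y_1\subset[1-1/n,1]$ each consist of $n$ rational points. Let $Y$ be uniform on their union, and let $I=\mathcal Y_0\times\mathcal Y_1$. We write $y\in i$ if $y$ is one of the two labels of cell $i$.

Given a formula for each cell, apply Lemma B.4 with these formulas on the singleton scenarios and unsatisfiable formulas on all others. Let $H$ be the set of cells whose formulas are satisfiable.

We use the graph $G_0$, but now the environment chooses the cell: $Q_1=q_1$ and $M_1=(i,m_1)$. Put $T=\bot$ if the transcript is accepted for $i$ and $Y\in i$. Otherwise put $T=Y$.

Define $g=g^{\hat f}$ as in Appx. B.4. For each label $y$, the environment can name any cell $i\in H$ containing $y$ and use the hiding strategy for $\{i\}$. By Jensen's inequality,
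$$\mathcal R(\hat f)\ge Z_H(g):=\frac1{2n}\sum_y\max_{i\in H:\ y\in i}(y-g_i)^2,\tag{10}$$
where an empty maximum is zero.

For nonempty $B_0\subseteq\mathcal Y_0$ and $B_1\subseteq\mathcal Y_1$ of size at most $s$, let $H(B_0,B_1)$ be the set of cells with a label in $B_0\cup B_1$.

**If $H=H(B_0,B_1)$, then $\mathcal R^*\le\varepsilon$.** When $T\ne\bot$, predict $T$. When $T=\bot$, predict the label of the named cell that lies outside $B_0\cup B_1$, if exactly one does, and predict arbitrarily otherwise. An error requires that $Y\in B_0\cup B_1$, or that a cell outside $H$ is named and accepted.

The first event has probability at most $s/n$. For the second, fix a deterministic environment and a value of $Y$. Apply Lemma B.4(a) to the strategy that gives the same answers $m_1,m_2$ whatever the cell. Each cell outside $H$ is then named and accepted with probability at most $\delta$. Losses are at most one, so $\mathcal R^*\le s/n+n^2\delta\le\varepsilon$.

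**For every $g$, some $B_0,B_1$ have $Z_{H(B_0,B_1)}(g)>\frac14-\varepsilon$.** Form each of $B_0,B_1$ from $s$ independent uniform draws. Draw an independent uniform cell $(y_0,y_1)$, and put
$$\alpha_0=\max_{z\in B_1}g_{(y_0,z)},\qquad\alpha_1=\max_{z\in B_0}\big(1-g_{(z,y_1)}\big).$$
By exchangeability, each of the events $g_{(y_0,y_1)}>\alpha_0$ and $1-g_{(y_0,y_1)}>\alpha_1$ has probability at most $1/(s+1)$. Outside these events $\alpha_0+\alpha_1\ge1$, so $(\alpha_0^2+\alpha_1^2)/2\ge1/4$. Moving a label by at most $1/n$ changes its loss by at most $2/n$. Therefore
$$\mathbb E\,Z_{H(B_0,B_1)}(g)\ge\mathbb E\,\frac{\alpha_0^2+\alpha_1^2}2-\frac2n\ge\frac14-\frac1{2(s+1)}-\frac2n>\frac14-\varepsilon.$$

**The reduction.** Suppose an algorithm as in the theorem exists. Run it with its polynomial time limit, replacing missing or invalid outputs by $1/2$, and compute $g$. By enumerating constantly many choices, find $B_0,B_1$ with $Z_{H(B_0,B_1)}(g)>\frac14-\varepsilon$.

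If $H$ were equal to $H(B_0,B_1)$, we would have $\mathcal R^*\le\varepsilon$, while (10) would give $\mathcal R(\hat f)>\frac14-\varepsilon$. This contradicts the guarantee. So we have excluded one satisfiability pattern, and Lemma B.2 gives $\mathrm P=\mathrm{NP}$. ∎
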